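# A Sharp Expansion Condition for Second-Order Convergence of the Retrospective Trust-Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

All limit points of the retrospective trust-region method are known to be second-order critical if the radius grows geometrically at very successful iterations. We determine how much growth is needed. The objective is $C^2$, the model Hessians are locally bounded and asymptotically exact, and the steps satisfy the usual Cauchy and negative-curvature decrease conditions. If a radius $\Delta$ grows to at least $\Delta+\varphi(\Delta)$, with $\varphi$ nondecreasing, then every limit point is second-order critical provided that $\int_0^1 t\,dt/\varphi(t)<\infty$. Whenever this integral diverges, there is a $C^\infty$ function of three variables on which the method with increment $\varphi$, exact Hessians and exact steps has a strict saddle as a limit point. No growth is needed for real analytic objectives, or in dimension at most two. Finally, for objectives that are bounded below and for exact Lipschitz Hessians, we bound the number of iterates with a Hessian eigenvalue at most $-\epsilon$. For $\varphi(t)=t^p$ with $1<p<2$, its worst-case order is exactly $\epsilon^{-(4-p)/(2-p)}$.

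**Keywords:** unconstrained minimization, retrospective trust-region methods, radius update, second-order convergence, Kurdyka–Łojasiewicz inequality.

## 1 Introduction

A trust-region method must shrink its radius when its model is poor. It is less clear how much it must enlarge the radius when the model is good. First-order convergence needs no enlargement. Neither does the second-order criticality of isolated limit points (Moré and Sorensen, 1983), or of one limit point of a bounded sequence. The classical results for *every* limit point assume that the radius is multiplied by a fixed factor larger than one (Shultz, Schnabel and Byrd, 1985; Conn, Gould and Toint, 2000, Theorem 6.6.8).

The retrospective method of Bastin, Malmedy, Mouffe, Toint and Tomanos (2007) updates the radius by testing the new model at the old iterate. Its strongest convergence result, Theorem 3.11 of that report, makes the same assumption. Later work includes a variant with vanishing radius (Fan, Pan and Song, 2016) and the framework of Rieussec and Bastin (2026a, 2026b). The latter gives sufficient conditions on the radius for first- and second-order convergence and complexity, and verifies them for the retrospective update. Curtis, Lubberts and Robinson (2018) count the iterations that violate given tolerances when the radius is tied directly to the gradient or the curvature.

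That some hypothesis is needed to pass from one limit point to all of them is not a new observation (see Conn et al., 2000, Section 6.6). To our knowledge, however, the amount of expansion required has not been determined, for the retrospective method or for the basic one. We replace geometric growth by a nondecreasing increment $\varphi(\Delta)$. Under local versions of the standard assumptions, we show that all limit points are guaranteed to be second-order critical if and only if

$$\int_0^1\frac{t}{\varphi(t)}\,dt<\infty. \tag{1.1}$$

Thus $t^{1.99}$ is a sufficient increment, as is one equal to $t^2\log^2(1/t)$ near zero, while $t^2$ is not. Condition (1.1) comes from a race between the radius and the distance $\ell$ travelled. Informally, $d\Delta/d\ell=\varphi(\Delta)/\Delta$, and (1.1) is Osgood's condition for a solution of this equation to be able to leave zero.

Under the same assumptions, we also show that without any expansion a saddle limit point must violate the Kurdyka–Łojasiewicz inequality and have a Hessian of nullity at least two. For the retrospective method as originally stated, the expansion hypothesis can therefore be deleted if the objective is analytic or has at most two variables.

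Section 2 describes the algorithm and Section 3 contains the convergence theory. Section 4 constructs the examples that establish sharpness, and Section 5 concludes.

## 2 A retrospective algorithm with prescribed expansion

We wish to minimize a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$. Norms are Euclidean and $\mathcal B(x,r)$ is a closed ball. At the iterate $x_k$ we have a model $m_k$, a radius $\Delta_k$ and a step $s_k$. We write $g_k=\nabla f(x_k)$, let $\tau_k$ be the smallest eigenvalue of $\nabla^2m_k(x_k)$, and put

$$d_k=m_k(x_k)-m_k(x_k+s_k).$$

A point is *second-order critical* if its gradient is zero and its Hessian is positive semidefinite. A first-order critical point that is not second-order critical is a *strict saddle*.

> **Algorithm 2.1: Retrospective trust-region algorithm**
>
> **Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, a model $m_0$, and constants $\eta_1,\tilde\eta_2\in(0,1)$ and $0<\gamma_1\le\gamma_2<1$. Set $k=0$.
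>
> **Step 1: Step.** Stop if $g_k=0$ and $\tau_k\ge0$. Otherwise compute $s_k$ with $\|s_k\|\le\Delta_k$ and $d_k>0$.
>
> **Step 2: Acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/d_k$. If $\rho_k\ge\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.
>
> **Step 3: New model.** Choose $m_{k+1}$. If the iteration is successful, let
> $$\tilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(x_k)-m_{k+1}(x_{k+1})},$$
> with $\tilde\rho_{k+1}=0$ if the denominator vanishes. A successful iteration is *very successful* if $\tilde\rho_{k+1}\ge\tilde\eta_2$.
>
> **Step 4: Radius.** Choose $\Delta_{k+1}$ according to R.1 below, increase $k$ by one and return to Step 1.

**R.1** One always has $\Delta_{k+1}\ge\gamma_1\|s_k\|$. In addition, $\Delta_{k+1}\le\gamma_2\Delta_k$ if iteration $k$ is unsuccessful, and $\Delta_{k+1}\ge\Delta_k$ if it is very successful.

Expansion is a separate requirement, imposed only where stated. It involves a nondecreasing function $\varphi:(0,\infty)\to[0,\infty)$ and a constant $\Delta_{\max}>0$.

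**R.2** If iteration $k$ is very successful, $\tau_k<0$ and $\Delta_k\le\Delta_{\max}$, then $\Delta_{k+1}\ge\Delta_k+\varphi(\Delta_k)$.

The update of Bastin et al. (2007) satisfies R.1. Their additional condition (3.34), read with the ratio that governs the update in question, gives R.2 with $\varphi(t)=(\gamma_3-1)t$ for some $\gamma_3>1$. The step-based rule of their experiments satisfies R.1 and R.2 with $\varphi(t)=1.5\,t$, because an exact step reaches the boundary when $\tau_k<0$.

In (1.1) and below we use the convention $t/0=\infty$. Statements about limit points concern runs that do not stop.

## 3 Convergence theory

The first-order analysis uses three assumptions.

**H.1** The functions $f$ and $m_k$ are $C^2$ on $\mathbb R^n$, with $m_k(x_k)=f(x_k)$ and $\nabla m_k(x_k)=g_k$.

**H.2** The numbers $\beta_k=1+\sup_x\|\nabla^2m_k(x)\|$ are finite, and bounded along every bounded subsequence of iterates.

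**H.3** For some $\kappa_{\rm mdc}\in(0,1)$ and all $k$, $\ d_k\ge\kappa_{\rm mdc}\|g_k\|\min[\|g_k\|/\beta_k,\Delta_k]$.

No global bound on $f$ or its Hessian is assumed. If $x_*$ is a limit point, then $f(x_k)$ decreases to $f(x_*)$, and hence

$$\sum_{k\text{ successful}}d_k<\infty. \tag{3.1}$$

### 3.1 Convergence to First-Order Critical Points

The conclusion of this subsection is classical in substance. We prove it for our wider class of updates, using two lemmas that will also serve at second order. Let

$$\theta=\tfrac13\min[1-\eta_1,1-\tilde\eta_2],\qquad e_k=|f(x_k+s_k)-m_k(x_k+s_k)|,$$

and, for successful $k$, let $\tilde e_k=|f(x_k)-m_{k+1}(x_k)|$.

**Lemma 3.1** Suppose that H.1 holds. If $e_k\le\theta d_k$, then iteration $k$ is successful. If also $\tilde e_k\le\theta d_k$, then it is very successful.

**Proof.** The reduction $a=f(x_k)-f(x_k+s_k)$ is at least $(1-\theta)d_k$, which gives the first claim. The denominator of $\tilde\rho_{k+1}$ differs from $a$ by $\tilde e_k$, so it lies in $(0,a+\theta d_k]$. Thus $\tilde\rho_{k+1}\ge a/(a+\theta d_k)\ge1-\theta\ge\tilde\eta_2$. □

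We call a limit point $x_*$ *repelling* if there are constants $r,\sigma,c>0$ and an index $k_0$ such that, whenever $k\ge k_0$ and $x_k\in\mathcal B(x_*,r)$,

$$d_k\ge c\min[1,\Delta_k^2],\quad\text{and iteration $k$ is very successful if }\|s_k\|\le\sigma. \tag{3.2}$$

Let $\mathcal S(r)$ be the set of successful $k$ with $x_k\in\mathcal B(x_*,r)$.

**Lemma 3.2** Suppose that $x_*$ is a repelling limit point and that $0<r'\le r$. Then infinitely many iterates lie outside $\mathcal B(x_*,r')$,

$$\sum_{k\in\mathcal S(r')}\Delta_k=\infty,\qquad\text{and}\qquad\Delta_k\to0\ \text{ along }\mathcal S(r'). \tag{3.3}$$

**Proof.** By (3.1) and (3.2), $\sum_{k\in\mathcal S(r')}\min[1,\Delta_k^2]$ is finite.

Assume that all late iterates lie in $\mathcal B(x_*,r')$. Then R.1 and (3.2) give $\Delta_{k+1}\ge\min[\Delta_k,\gamma_1\sigma]$ for large $k$, so the radii are bounded away from zero. Only finitely many iterations can then be successful. But this implies $\Delta_k\to0$ by R.1, a contradiction.

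The sequence therefore passes infinitely often from $\mathcal B(x_*,r'/2)$ to the complement of $\mathcal B(x_*,r')$. Each passage uses steps indexed by $\mathcal S(r')$ of total length at least $r'/2$. This proves the first part of (3.3). The second follows from the finite sum above. □

**Theorem 3.3** Suppose that H.1–H.3 hold. Then every limit point is first-order critical.

**Proof.** Let $x_*$ be a limit point with $\nabla f(x_*)\ne0$. Choose $r,\epsilon>0$ such that $\|\nabla f\|\ge\epsilon$ on $\mathcal B(x_*,r)$. Let $\beta$ bound $\|\nabla^2f\|$ on $\mathcal B(x_*,r+1)$, as well as $\beta_k$ for all $x_k$ in that ball. For $x_k\in\mathcal B(x_*,r)$,

$$d_k\ge\kappa_{\rm mdc}\,\epsilon\min[\epsilon/\beta,\Delta_k]. \tag{3.4}$$

If also $\|s_k\|\le\sigma=\min[1,\theta\kappa_{\rm mdc}\epsilon/\beta]$, Taylor's theorem bounds both $e_k$ and $\tilde e_k$ by

$$\beta\|s_k\|^2\le\theta\kappa_{\rm mdc}\epsilon\|s_k\|\le\theta d_k.$$

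By Lemma 3.1, $x_*$ is repelling. Now (3.1) and (3.4) contradict (3.3). □

### 3.2 Convergence to Second-Order Critical Points

We add three assumptions on curvature.

**H.4** Along every subsequence of iterates converging to a first-order critical point, $\|\nabla^2m_k(x_k)-\nabla^2f(x_k)\|\to0$.

**H.5** For some $\kappa_{\rm lch}$ and all $k$, $\ \|\nabla^2m_k(x)-\nabla^2m_k(x_k)\|\le\kappa_{\rm lch}\|x-x_k\|$ on the segment $[x_k,x_k+s_k]$ and, if $k\ge1$, on $[x_{k-1},x_k]$.

**H.6** For some $\kappa_{\rm sod}\in(0,\frac12)$, $\ d_k\ge\kappa_{\rm sod}|\tau_k|\min[\tau_k^2,\Delta_k^2]$ whenever $\tau_k<0$.

Assumptions H.1–H.6 follow from those of Theorem 3.11 in Bastin et al. (2007), with one point of interpretation. Their Lipschitz condition is stated on the trust region. Since $m_k$ is chosen before $\Delta_k$ and is evaluated at $x_{k-1}$, we understand it to cover the previous step as well. The distinction disappears for quadratic models. For any $C^2$ function, second-order Taylor models with exact subproblem solutions satisfy H.1–H.6.

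**Lemma 3.4** Suppose that H.1 and H.4–H.6 hold, and that a limit point $x_*$ is a strict saddle. Then $x_*$ is repelling. Moreover, $r$ and $k_0$ may be chosen so that $\tau_k<0$ whenever $k\ge k_0$ and $x_k\in\mathcal B(x_*,r)$.

**Proof.** Let $-2\lambda<0$ be the smallest eigenvalue of $\nabla^2f(x_*)$, and let $\nu=\frac23\theta\kappa_{\rm sod}\lambda$. There are $r>0$ and $k_0$ such that

$$\|\nabla^2m_k(x_k)-\nabla^2f(x_*)\|\le\nu\quad\text{if }k\ge k_0\text{ and }x_k\in\mathcal B(x_*,2r),$$

since otherwise a subsequence converging to $x_*$ would violate H.4. Reduce $r$ so that $\kappa_{\rm lch}r\le\nu$ and $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le\nu$ on $\mathcal B(x_*,2r)$.

Let $k\ge k_0$ and $x_k\in\mathcal B(x_*,r)$. Then $\tau_k\le-\lambda$, so $d_k\ge\kappa_{\rm sod}\lambda\min[\lambda^2,\Delta_k^2]$. Suppose that $\|s_k\|\le\sigma=\min[r,\lambda]$. Along the step, $\nabla^2m_k$ is within $3\nu$ of $\nabla^2f$. The same holds for $\nabla^2m_{k+1}$ if the step is accepted. Both $e_k$ and $\tilde e_k$ are therefore at most $\frac32\nu\|s_k\|^2\le\theta d_k$, and Lemma 3.1 applies. □

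By Lemma 3.2, a strict saddle can be a limit point only if the iterates cross a fixed neighbourhood of it with ever smaller radii. We now bound the distance that can be covered in this way. When (1.1) holds, define

$$\Phi(t)=t+\int_0^t\frac{u}{\varphi(u)}\,du,\qquad\psi=\Phi^{-1}.$$

Both are increasing bijections of $[0,\infty)$, and $\psi(t)\le t$.

**Lemma 3.5** Suppose that (1.1) holds. If $t_1,\dots,t_m\in(0,t]$ satisfy $t_{i+1}\ge t_i+\varphi(t_i)$, then $\sum_it_i\le6\Phi(t)$.

**Proof.** An interval $(a,2a]$ contains at most $1+a/\varphi(a)$ of the $t_i$. Their sum is at most

$$2a+\frac{2a^2}{\varphi(a)}\le2a+\frac{16}{3}\int_{a/2}^a\frac{u}{\varphi(u)}\,du.$$

Add these bounds for $a=t/2,t/4,\dots$ □

The next lemma is the central step. It follows the iterations backwards from a small radius.

**Lemma 3.6** Suppose that R.2 and (1.1) hold. Let $k\ge k_0$ and $r,\sigma>0$. Suppose that every iteration $j$ with

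$$k_0\le j<k,\qquad\|x_j-x_k\|\le r,\qquad\|s_j\|\le\sigma$$

is very successful and has $\tau_j<0$. Then

$$\Delta_k\ge\min\big[\Delta_{k_0},\ \Delta_{\max},\ \gamma_1\sigma,\ \psi(\gamma_1r/7)\big]. \tag{3.5}$$

**Proof.** Assume that (3.5) fails. We show, for $j=k-1$ down to $k_0$, that

$$\Delta_j+\varphi(\Delta_j)\le\Delta_{j+1}. \tag{3.6}$$

Suppose that (3.6) is known for the indices $j+1,\dots,k-1$. Then $\Delta_{j+1}\le\dots\le\Delta_k$, and R.1 gives $\|s_j\|\le\Delta_k/\gamma_1\le\sigma$. By Lemma 3.5,

$$\|x_j-x_k\|\le\|s_j\|+\sum_{i=j+1}^{k-1}\Delta_i\le\frac{\Delta_k}{\gamma_1}+6\Phi(\Delta_k)\le\frac{7\Phi(\Delta_k)}{\gamma_1}\le r.$$

Iteration $j$ is thus very successful, with $\tau_j<0$. By R.1, $\Delta_j\le\Delta_{j+1}<\Delta_{\max}$, and R.2 yields (3.6). The induction gives $\Delta_{k_0}\le\Delta_k$, contrary to our assumption. □

We can now prove the main result.

**Theorem 3.7** Suppose that H.1–H.6, R.2 and (1.1) hold. Then every limit point of Algorithm 2.1 is second-order critical.

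**Proof.** Otherwise, by Theorem 3.3, some limit point $x_*$ is a strict saddle. Take $r,\sigma,k_0$ from Lemma 3.4. For every $k\ge k_0$ with $x_k\in\mathcal B(x_*,r/2)$, Lemma 3.6 applies with $r/2$ in place of $r$. It gives a positive lower bound on $\Delta_k$ that does not depend on $k$. This contradicts (3.3) for $r'=r/2$. □

### 3.3 Convergence without Expansion

We now drop R.2, so that the radius need never increase.

The function $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $x_*$ if the following holds. There are $b>0$ and a continuous concave function $\xi:[0,b)\to[0,\infty)$, of class $C^1$ on $(0,b)$, with $\xi(0)=0$ and $\xi'>0$, such that

$$\xi'\big(f(x)-f(x_*)\big)\,\|\nabla f(x)\|\ge1 \tag{3.7}$$

for all $x$ near $x_*$ with $0<f(x)-f(x_*)<b$. Real analytic functions have this property at every point (Łojasiewicz, 1963). So do $C^1$ functions definable in an o-minimal structure (Kurdyka, 1998).

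The telescoping argument below is that of Absil, Mahony and Andrews (2005) and Attouch, Bolte and Svaiter (2013). It needs a strong descent inequality, which does not follow from H.3. Near a strict saddle, negative curvature supplies it.

**Theorem 3.8** Suppose that H.1–H.6 hold, and let $x_*$ be a limit point. Then $x_*$ is second-order critical if either

1. $f$ has the KL property at $x_*$, or
2. the kernel of $\nabla^2f(x_*)$ has dimension at most one.

**Proof.** By Theorem 3.3, it suffices to exclude the case of a strict saddle. Assume that $x_*$ is one, take $r$ and $c$ from Lemma 3.4, and put $f_*=f(x_*)$.

*Case 1.* Choose $r'\le r$ so that (3.7) applies in $\mathcal B(x_*,r')$, and let $\beta$ bound $\beta_k$ on $\mathcal S(r')$. For large $k\in\mathcal S(r')$ we have $\Delta_k\le1$ by (3.3), and thus $d_k\ge c\Delta_k^2$. We use H.3 if $\Delta_k\le\|g_k\|/\beta$, and the last inequality otherwise. In both cases

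$$d_k\ge c'\|g_k\|\Delta_k,\qquad c'=\min[\kappa_{\rm mdc},c/\beta].$$

For these $k$ we also have $f(x_k)>f(x_{k+1})\ge f_*$. Concavity and (3.7) give, for large $k\in\mathcal S(r')$,

$$\xi\big(f(x_k)-f_*\big)-\xi\big(f(x_{k+1})-f_*\big)\ge\frac{\eta_1d_k}{\|g_k\|}\ge\eta_1c'\Delta_k.$$

The left-hand sides have a finite sum, which contradicts (3.3).

*Case 2.* Choose orthonormal coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ centred at $x_*$ such that $M=\nabla^2_{zz}f(x_*)$ is nonsingular. (If $n=1$, the variable $z$ is absent and (3.8) below is trivial.) The implicit function theorem gives a neighbourhood $V$ of $x_*$, a product of an interval and a ball, and a curve $(t,z(t))$ in $V$ with $z(0)=0$ on which $\nabla_zf=0$. We take $V$ so small that $\|\nabla^2_{zz}f-M\|\le1/(2\|M^{-1}\|)$ on it. Then, for some constant $K>0$ and all $(t,z)\in V$,

$$\|z-z(t)\|\le2\|M^{-1}\|\,\|\nabla f(t,z)\|,\qquad|f(t,z)-f(t,z(t))|\le K\|\nabla f(t,z)\|^2. \tag{3.8}$$

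In particular, by Theorem 3.3, all limit points in $V$ lie on the curve.

Choose $r'\le r$ so that $\mathcal B(x_*,r')$ lies in the interior of $V$ and $\nabla^2f$ has a negative eigenvalue throughout this ball. Take $x_{k_i}\to x_*$. By Lemma 3.2 there is a first index $l_i>k_i$ with $x_{l_i}\notin\mathcal B(x_*,r')$, and the largest accepted step between $k_i$ and $l_i$ tends to zero. Along a subsequence, $x_{l_i}$ therefore converges to a point at distance $r'$ from $x_*$. This point is $(\bar t,z(\bar t))$ for some $\bar t\ne0$.

Fix $t$ strictly between $0$ and $\bar t$. Because the steps tend to zero, there are indices in $[k_i,l_i)$ whose iterates have first coordinates tending to $t$. These iterates accumulate in $\mathcal B(x_*,r')$, necessarily at $(t,z(t))$. Hence $(t,z(t))$ is a limit point, and $f(t,z(t))=f_*$.

By (3.8), $|f-f_*|\le K\|\nabla f\|^2$ near $\hat x=(\bar t/2,z(\bar t/2))$. So $f$ has the KL property at $\hat x$, with $\xi(s)=2\sqrt{Ks}$. But $\hat x$ is a limit point and a strict saddle, which Case 1 excludes. □

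At a strict saddle the nullity is at most $n-1$, and we obtain the following consequence.

**Corollary 3.9** Suppose that H.1–H.6 hold, and that $f$ is real analytic, or $f$ is definable in an o-minimal structure, or $n\le2$. Then every limit point is second-order critical, even if the radius is never increased.

### 3.4 The Number of Iterates with Negative Curvature

Lemma 3.6 also gives a quantitative form of Theorem 3.7. Let $N(\epsilon)$ be the number of successful iterations $k$, over the entire run, at which $\nabla^2f(x_k)$ has an eigenvalue at most $-\epsilon$.

**Theorem 3.10** Suppose that H.1, H.5, H.6, R.2 and (1.1) hold, that $f\ge f_{\rm low}$, and that $\nabla^2m_k(x_k)=\nabla^2f(x_k)$ for all $k$. Suppose also that $\nabla^2f$ is Lipschitz continuous with constant $L\ge\max[1,\kappa_{\rm lch}]$. Then, for $0<\epsilon\le\min[\Delta_0,\Delta_{\max}]$,

$$N(\epsilon)\le\frac{f(x_0)-f_{\rm low}}{\eta_1\kappa_{\rm sod}\,\epsilon\,\psi(\kappa\epsilon)^2},\qquad\kappa=\frac{\gamma_1\theta\kappa_{\rm sod}}{14L}. \tag{3.9}$$

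**Proof.** Let $\tau_k\le-\epsilon$, and put $r=\epsilon/(2L)$ and $\sigma=\theta\kappa_{\rm sod}\epsilon/L\le\epsilon/2$. If $\|x_j-x_k\|\le r$ and $\|s_j\|\le\sigma$, then $\tau_j\le-\epsilon/2$ and $d_j\ge\frac12\kappa_{\rm sod}\epsilon\|s_j\|^2$. Both $e_j$ and $\tilde e_j$ are at most $\frac13L\|s_j\|^3\le\theta d_j$, so iteration $j$ is very successful.

Lemma 3.6 with $k_0=0$ now gives $\Delta_k\ge\psi(\kappa\epsilon)$, where we used $\psi(\kappa\epsilon)\le\kappa\epsilon\le\min[\epsilon,\gamma_1\sigma]$. By H.6, each iteration counted by $N(\epsilon)$ reduces $f$ by at least $\eta_1\kappa_{\rm sod}\epsilon\,\psi(\kappa\epsilon)^2$. □

For geometric growth, (3.9) has the familiar order $\epsilon^{-3}$ (compare Cartis, Gould and Toint, 2012). The bounds for slower growth are shown to be sharp in the next section.

## 4 Worst-case examples

Throughout this section $n=3$, the model is the second-order Taylor polynomial, and the step is a global minimizer of the model in the trust region. Thus H.1–H.6 hold. The update is arbitrary, subject to R.1 and the following condition.

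**R.3** The radius $\Delta_{k+1}$ is a fixed function of $\Delta_k$, $\|s_k\|$, $\rho_k$ and, when it is defined, $\tilde\rho_{k+1}$. It satisfies $\Delta_{k+1}\le\Delta_k+\varphi(\Delta_k)$.

For instance, R.1–R.3 all hold for the rule that takes $\Delta_k+\varphi(\Delta_k)$ after very successful iterations and $\gamma_1\Delta_k$ after all others.

We use a standard fact (Moré and Sorensen, 1983). For a model with gradient $g$ and Hessian $H$, a feasible step $s$ is the unique global minimizer if, for some $\mu\ge0$,

$$(H+\mu I)s=-g,\qquad\mu(\Delta-\|s\|)=0,\qquad H+\mu I\succ0. \tag{4.1}$$

Prescribing derivatives at trial points is a familiar device (Yuan, 1998; Cartis, Gould and Toint, 2010). Here we use it to reduce the radius between successive crossings of a region of negative curvature. Each crossing follows a gentle slope, with a radius so small that even the exact step ignores this curvature.

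### 4.1 The Construction

Write $x=(u,v,w)$, with unit vectors $e_u,e_v,e_w$. Fix a nondecreasing $C^\infty$ function $\chi$ that is zero on $(-\infty,-1]$, positive on $(-1,\infty)$, and one on $[0,\infty)$. Put $\chi_0=\chi(-\frac12)$. Fix a nonnegative $C^\infty$ function $h$, constant on $[3,\infty)$, such that

$$h(t)=\int_t^1(1-s)\chi(s)\,ds\qquad(t\le2).$$

Then $h$ equals a constant $h_0>0$ on $(-\infty,-1]$ and decreases strictly on $[-1,1]$. It equals $\frac12(1-t)^2$ on $[0,2]$, and $h''\le\chi$ on $[-1,1]$. Fix also a compactly supported $C^\infty$ function $q(u,w)$ equal to $\frac12(u^2-\frac14)w^2$ near $[-1,1]\times\{0\}$.

Given numbers $\ell_j\in(0,1]$ for $j\ge0$, define

$$v_0=0,\qquad v_{j+1}=v_j+\ell_j,\qquad v_\infty=\sup_jv_j,\qquad I_j=[v_j,v_j+\tfrac12\ell_j],\qquad\omega_j=(-1)^j.$$

Let $\zeta_0\equiv1$ and $\zeta_{j+1}(v)=\chi\big(2(v-v_{j+1})/\ell_j\big)$, and set

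$$G_j(u,v)=\big(\zeta_j(v)-\zeta_{j+1}(v)\big)h(\omega_ju)+h_0\big(1-\zeta_j(v)\big),\qquad F=\sum_{j\ge0}a_jG_j.$$

Each $G_j$ is nonnegative and vanishes for $v\ge v_{j+1}$. The coefficients $a_j\ge0$ will satisfy $\sum_ja_j\|G_j\|_{C^m}<\infty$ for every $m$, where $\|\cdot\|_{C^m}$ is the supremum of all derivatives of order at most $m$. Direct substitution gives two properties.

- **(F1)** For $v\in I_j$, and for all $v\le\ell_0/2$ when $j=0$, the function $F$ agrees to second order with $a_jh(\omega_ju)$ plus a constant.
- **(F2)** On the segment $u=\omega_j$, $v_j\le v\le v_{j+1}+\frac12\ell_{j+1}$, the function $F$ is constant, its gradient is zero, and its Hessian in $(u,v)$ is $\operatorname{diag}\big(a_j(1-\zeta_{j+1}(v)),0\big)$.

**Proposition 4.1** Suppose that R.3 holds and that $\varphi(t)\to0$ as $t\downarrow0$. Let $J$ be a positive integer or $\infty$. Suppose that, for all integers $0\le j\le J$, there are $\delta_j$ with

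$$0<\delta_j\le\tfrac14\min[\ell_{j+1},\chi_0a_j],\qquad\int_0^{\delta_j}\Big(\frac{t}{\varphi(t)}-1\Big)_+dt>4. \tag{4.2}$$

Then, for every $\Delta_0>0$, there is a $C^\infty$ function $P$ with the following properties. All its derivatives are bounded, $\|P\|_{C^3}\le1$, and $P=0$ for $v\ge v_\infty$. When Algorithm 2.1 is applied to $f=F+q+P$ from $x_0=(-1,\ell_0/2,0)$, the iterates move, for each $j<J$, from $\omega_ju\le-\frac34$ to $\omega_ju=1$ along a line $v=y_j\in I_j$, $w=0$, by steps of length at most $\delta_j$.

If $J=\infty$, all iterates lie in $[-1,1]\times[0,v_\infty)\times\{0\}$, and their second coordinates tend to $v_\infty$.

**Proof.** Choose $\delta_j'\in(0,\delta_j)$ such that the integral in (4.2), taken over $[\delta_j',\delta_j]$ only, still exceeds 4. Put $E(t)=t+\varphi(t)$, and choose $r_j>0$ with $E(E(r_j))\le\delta_j'$ and $r_0\le\ell_0/2$.

We construct $P=\sum_{j\ge-1}\alpha_jP_j$ by induction. Each $P_j$ is supported in finitely many small balls, and $\alpha_j>0$. We first prescribe $P_j$ near the centres of these balls, and choose their radii and $\alpha_j$ afterwards.

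Lap $j$ starts at a point $(u,y_j,0)$ with $y_j\in I_j$ and $-1<\omega_ju\le-\frac34$, and with a radius at most $\delta_j'$. The earlier perturbations vanish near all points that remain to be tried. The lap has three phases. We describe the first two assuming that $\Delta_k\le\delta_j$, and then verify this bound.

*Phase 1: crossing.* Let $t=\omega_ju\in(-1,1)$ at the current iterate. By (F1), the gradient and Hessian are

$$-a_j(1-t)\chi(t)\,\omega_je_u\qquad\text{and}\qquad\operatorname{diag}\big(a_jh''(t),\,0,\,u^2-\tfrac14\big).$$

If $\Delta_k<1-t$, consider $s=\omega_j\Delta_ke_u$ and

$$\mu=a_j\Big(\frac{(1-t)\chi(t)}{\Delta_k}-h''(t)\Big)\ge a_j\chi(t)\Big(\frac{1-t}{\Delta_k}-1\Big)>0.$$

For $|t|\le\frac12$, (4.2) gives $\mu\ge a_j\chi_0/(4\delta_j)\ge1$. For $|t|>\frac12$, we have $u^2-\frac14>0$. Hence (4.1) holds in both cases, and $s$ is the step taken.

This situation cannot last forever. Otherwise $t$ would increase to a limit. A limit below 1 contradicts Theorem 3.3. If the limit is 1, the models are eventually exact along the line, so both ratios equal one and the radii do not decrease. The steps then cannot have a finite sum.

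We therefore reach an iterate $X$ with $\Delta_k\ge1-t$, and there $t\ge\frac34$. Set $P_j=(v-y_j)^2$ near $X$. The Hessian at $X$ becomes positive definite, and the Newton step leads to $A=(\omega_j,y_j,0)$. Set $P_j=y_j-v$ near $A$. Both prescriptions vanish on the line $v=y_j$. They change no earlier ratio, and the step from $X$ to $A$ has both ratios equal to one.

*Phase 2: changing lanes.* By (F2), the gradient at $A$ is $-\alpha_je_v$, and the Hessian is diagonal and positive semidefinite with middle entry zero. By (4.1), the step is $\Delta_ke_v$. Set $P_j=y_j-v$ near the trial point, so that both ratios equal one, and repeat. The radii do not decrease, so we reach a first iterate $B$ with $v_B\ge v_{j+1}$. It satisfies $v_B<v_{j+1}+\delta_j$.

*The bound on the radius.* If $\Delta_{k+1}>\Delta_k$, then iteration $k$ is successful and $\varphi(\Delta_k)>0$. By R.3 and monotonicity,

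$$\int_{\Delta_k}^{\Delta_{k+1}}\Big(\frac{t}{\varphi(t)}-1\Big)_+dt\le\varphi(\Delta_k)\,\frac{\Delta_k}{\varphi(\Delta_k)}=\Delta_k.$$

To pass from at most $\delta_j'$ to more than $\delta_j$, the radii of the preceding successful iterations of the lap would have to sum to more than 4. Until that happens, the description above is valid, and all accepted steps except the one from $X$ have length $\Delta_k$. The sum is therefore at most $2+\delta_j+(\ell_j+\delta_j)<4$. Thus $\Delta_k\le\delta_j$ throughout Phases 1 and 2, including on arrival at $B$.

*Phase 3: braking and turning.* The trial points at $B$ are $B+\Delta_ke_v$, and by (4.2) their second coordinates lie in $I_{j+1}$. As long as $\Delta_k>r_{j+1}$, set $P_j=1$ near the trial point. Since $P_j(B)\le0$, the step is rejected. By R.1, finitely many distinct rejected points bring us to a radius $\bar\Delta\le r_{j+1}$.

Let $C=B+\bar\Delta e_v$ and $y_{j+1}=v_B+\bar\Delta$. Near $C$, set

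$$P_j=(y_j-y_{j+1})-\omega_{j+1}(u-\omega_j)+(v-y_{j+1})^2/\bar\Delta.$$

The step to $C$ has both ratios equal to one, and the new radius $\Delta_C$ is at most $E(r_{j+1})\le\frac14$. At $C$ the gradient is $-\alpha_j\omega_{j+1}e_u$ and the Hessian is $\operatorname{diag}(0,2\alpha_j/\bar\Delta,\frac34)$. By (4.1), the next trial point is $D=C+\omega_{j+1}\Delta_Ce_u$.

None of the ratios computed so far in this lap depends on $\alpha_j$ or on the sizes of the balls. By R.3, neither do the points just constructed. The predicted reduction from $C$ to $D$ is $\alpha_j\Delta_C$, and the achieved reduction is

$$a_{j+1}\big[h_0-h(-1+\Delta_C)\big]+\alpha_j(y_j-y_{j+1}).$$

The first term is positive, so $D$ is accepted if $\alpha_j$ is small enough. The next radius is at most $E(E(r_{j+1}))\le\delta'_{j+1}$, and lap $j+1$ can start at $D$.

*Supports and scale.* The point $D$ and all later trial points lie in the closed set

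$$Z_j=\{v\ge y_{j+1},\ \omega_{j+1}u\ge-1+\Delta_C\}\cup\{v\ge v_{j+2}\}.$$

The centres used for $P_j$ are distinct and lie outside $Z_j$. They satisfy $v\ge v_j$ and $\omega_ju\ge\frac34$, which also distinguishes them from $x_0$ and from all trial points that precede lap $j$.

Choose disjoint closed balls about these centres that avoid $Z_j$, $x_0$, and all other trial points generated so far. Extend the prescriptions to a $C^\infty$ function $P_j$ supported in these balls. Finally, take $\alpha_j$ small enough that $D$ is accepted and

$$\alpha_j\|P_j\|_{C^{j+4}}\le2^{-j-2}. \tag{4.3}$$

*Initialization.* To reach the start of lap 0, perform Phase 3 from $B=x_0$ in the direction $-e_v$. Specifically, set $P_{-1}=v-\ell_0/2$ near $x_0$, and $P_{-1}=1$ near the trial points $x_0-\Delta_ke_v$ while $\Delta_k>r_0$. At the first radius $\bar\Delta\le r_0$, let $y_0=\ell_0/2-\bar\Delta\in I_0$. Near $C=(-1,y_0,0)$, set

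$$P_{-1}=-\bar\Delta-(u+1)+(v-y_0)^2/\bar\Delta.$$

By (F1), $F$ is constant with zero gradient and Hessian on the half-line containing these points. The arguments above therefore apply, with $Z_{-1}$ defined by the same formula.

By (4.3), the series for $P$ converges in every $C^m$ and $\|P\|_{C^3}\le1$. Each term vanishes for $v\ge v_\infty$. By the choice of supports, later terms alter none of the values or derivatives used in earlier laps. The run on $f$ is thus the one described. □

### 4.2 Sharpness

We first show that (1.1) cannot be weakened.

**Theorem 4.2** Suppose that the integral in (1.1) diverges and that the update satisfies R.1 and R.3. For every $\Delta_0>0$ there are a starting point and a function $f\in C^\infty(\mathbb R^3)$, bounded together with all its derivatives, with the following property. Algorithm 2.1, with Taylor models and exact steps, generates a bounded sequence that has a limit point $x_*$ with

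$$\nabla f(x_*)=0,\qquad\nabla^2f(x_*)=\operatorname{diag}(0,0,-\tfrac14).$$

**Proof.** Since $\varphi$ is nondecreasing, divergence implies that $\varphi(t)\to0$ as $t\downarrow0$, and that the integral in (4.2) is infinite for every $\delta_j>0$. Take $J=\infty$ and $\ell_j=2^{-j}$, so that $v_\infty=2$. Choose $a_j>0$ with $a_j\|G_j\|_{C^j}\le2^{-j}$, and let $\delta_j=\frac14\min[\ell_{j+1},\chi_0a_j]$.

Proposition 4.1 applies. Since $\delta_j\to0$ and $y_j\to2$, the point $x_*=(0,2,0)$ is a limit point. The smooth function $F+P$ vanishes for $v\ge2$, so the derivatives of $f$ at $x_*$ are those of $q$. □

Theorems 3.7 and 4.2 together show that, for nondecreasing $\varphi$, the conditions R.1, R.2 and H.1–H.6 guarantee second-order criticality of all limit points **if and only if** (1.1) holds. The example has dimension three and nullity two, so the thresholds in Theorem 3.8 and Corollary 3.9 are also optimal.

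A rescaled version of the construction matches Theorem 3.10, up to constant factors outside and inside $\psi$.

**Theorem 4.3** Suppose that (1.1) holds, that $\varphi(t)/t\to0$ as $t\downarrow0$, and that the update satisfies R.1 and R.3. There is an absolute constant $K$ with the following property. For every $\Delta_0>0$ and all sufficiently small $\epsilon>0$, there are $x_0$ and $f\in C^\infty(\mathbb R^3)$ such that the second and third derivatives of $f$ are bounded by $K$, $\ f(x_0)-\inf f\le K$, and Algorithm 2.1 with Taylor models and exact steps gives

$$N(\epsilon)\ge\frac{1}{K\,\epsilon\,\psi(60\epsilon)^2}.$$

**Proof.** Let $\lambda=6\epsilon$, and seek $f$ in the form $f(x)=\lambda^3\bar f(x/\lambda)$. The run on $f$ is a rescaled run on $\bar f$, with radii $\Delta_k/\lambda$ and the same ratios. The rescaled update satisfies R.1 and R.3 with $\bar\varphi(t)=\varphi(\lambda t)/\lambda$.

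Put $\delta=\psi(10\lambda)/\lambda$. Since $\Phi(t)/t\to\infty$ as $t\downarrow0$, we have $\delta\to0$ as $\epsilon\downarrow0$. For small $t$ we have $t/\varphi(t)\ge3$, and hence $t/\varphi(t)-1\ge\frac12(1+t/\varphi(t))$. For small $\epsilon$ it follows that

$$\int_0^\delta\Big(\frac{t}{\bar\varphi(t)}-1\Big)_+dt=\frac1\lambda\int_0^{\lambda\delta}\Big(\frac{t}{\varphi(t)}-1\Big)_+dt\ge\frac{\Phi(\lambda\delta)}{2\lambda}=5.$$

Let $a=4\delta/\chi_0$ and $J=\lfloor1/(\lambda^3a)\rfloor$, with $\epsilon$ so small that $a\le1$ and $\lambda\le1$. Apply Proposition 4.1 with $\ell_j=1$, with $\delta_j=\delta$ and $a_j=a$ for $j\le J$, and with $a_j=0$ for $j>J$. Call the resulting function $\bar f$.

At any point, at most two of the $G_j$ have a nonzero derivative. The second and third derivatives of $\bar f$, and hence those of $f$, are thus bounded by an absolute constant. Moreover,

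$$f(x_0)-\inf f\le\lambda^3\big[(J+1)ah_0+\|q\|_{C^0}+2\big]\le2h_0+\|q\|_{C^0}+2.$$

Each lap has at least $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ successful iterations at points with $|u|\le\frac14$ in the rescaled variables. At these points $\nabla^2f$ has the eigenvalue $\lambda(u^2-\frac14)\le-\epsilon$. Since $J\ge1/(2\lambda^3a)$,

$$N(\epsilon)\ge\frac{J}{4\delta}\ge\frac{\chi_0}{32\lambda^3\delta^2}=\frac{\chi_0}{32\,\lambda\,\psi(10\lambda)^2}.\qquad\square$$

Computing $\psi$ gives the following worst-case orders. They hold for updates satisfying R.1–R.3, on the class of problems in Theorem 4.3.

| $\varphi(t)$ near zero | Worst case |
|---|---|
| $t^p$, $\ 1<p<2$ | $N(\epsilon)=\Theta\big(\epsilon^{-(4-p)/(2-p)}\big)$ |
| $t^2\log^b(1/t)$, $\ b>1$ | $N(\epsilon)=\exp\Theta\big(\epsilon^{-1/(b-1)}\big)$ |
| $t^2\log(1/t)$, $\ t^2$, or $0$ | a strict saddle can be a limit point (Theorem 4.2) |

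## 5 Conclusion and perspectives

Under H.1–H.6, the geometric expansion assumed by Bastin et al. (2007) can be replaced by any nondecreasing increment satisfying (1.1), and by no other in general. It can be omitted for KL objectives and in dimension at most two. For exact Lipschitz Hessians and increments that are $o(t)$, the same integral determines the worst-case number of iterates with significant negative curvature.

The retrospective ratio enters the analysis only through Lemma 3.1 and the fact that exact models give very successful iterations. All the results therefore hold for the basic trust-region method as well. It suffices to call an iteration very successful when $\rho_k\ge\eta_2$, for some $\eta_2\in[\eta_1,1)$, and to replace $\tilde\eta_2$ by $\eta_2$ in $\theta$.

These are worst-case results, and we make no claim that slow expansion is useful in practice. It remains open what replaces (1.1) when the models are accurate only with some probability, since the radius may then decrease while the iterates cross a region of negative curvature.
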